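# Optimal rates of Bayes factor consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a Bayes factor can accumulate evidence for a true null hypothesis while remaining uniformly consistent against shrinking alternatives. For i.i.d. observations, a simple null and arbitrary sets of local alternatives, the best growth rate of the log Bayes factor over all priors equals the best type I error exponent over all tests, within a factor smaller than 4. The upper bound requires no assumption on the prior, and its constant is sharp. We then treat partially linear regression with random design and unknown variance. For Bayes factors whose logarithm grows like $n^\kappa$ under the null, we find the smallest possible separation radius over Sobolev balls, with its exact constant, for every $\kappa\in(0,1)$ except one critical value. A single prior, depending neither on the sample size nor on the ball, attains it.

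*Keywords*: Bayes factor, Minimax testing, Non-local priors, Partially linear models, Separation rate, Thinning

## 1 Introduction

Let $y^n$ be a sample of $n$ independent and identically distributed (i.i.d.) observations. Let $\mathcal M_0$ and $\mathcal M_1$ be two models for their law, with priors $\pi_0,\pi_1$ and marginal densities $m_0,m_1$. The Bayes factor in favor of $\mathcal M_0$ is
$$B_{01}=1/B_{10}=m_0(y^n)/m_1(y^n).$$
It is consistent if it tends to infinity under $\mathcal M_0$ and to zero under the alternatives. Throughout the paper, priors do not depend on $n$.

For nonparametric $\mathcal M_1$, sufficient conditions for consistency were obtained by Dass and Lee (2004), Ghosal et al. (2008), McVinish et al. (2009) and Hairault et al. (2022). Rousseau and Choi (2012) asked in addition for uniformity over a set of alternatives, and established it in partially linear regression for alternatives at a fixed distance from the null. Their convergence is exponential under the alternative. Under the null their bound depends on the prior and may be much slower. In parametric models, Johnson and Rossell (2010) introduced non-local priors to reduce this imbalance, and showed that $\log B_{01}$ can grow like a power of $n$ under the null.

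These results concern given priors, and leave open what can be achieved at all. For which sequences $a_n$ and sets of alternatives $\Lambda_n$ is there a prior such that
$$P^n[\log B_{01}\ge a_n]\to1,\qquad \sup_{Q\in\Lambda_n}Q^n[B_{01}>\varepsilon]\to0\quad\text{for all }\varepsilon>0, \tag{1.1}$$
where $P$ is the true null distribution?

The closest results we know are the following. Johnson (2013) maximizes over priors the probability that $B_{10}$ exceeds a threshold, in one-parameter exponential families and with priors depending on $n$. Kleijn (2021) relates posterior consistency to the existence of tests. In the Gaussian shift model $\log B_{10}$ is convex in the data, and an inequality of Chen (2023) then gives $E\log B_{01}\le-4\log EB_{10}^{1/2}$ under the null; see also Paouris and Valettas (2018). That argument is specific to Gaussian measure. For frequentist tests, sharp separation constants go back to Ermakov (1990), see Ingster and Suslina (2003), and Kim (2026) gives separation rates for small prescribed errors.

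Frequentist lower bounds do not answer our question, because (1.1) concerns the typical size of $B_{01}$ and imposes no rate on either error probability. For example, if $\phi_n$ is any consistent non-randomized test of level $\alpha_n\to0$, then $\phi_n/\alpha_n$ has null expectation at most one, like $B_{10}$, and it equals zero with null probability tending to one. Any obstruction must therefore use the fact that a Bayes factor is a mixture of product likelihood ratios.

We exploit this structure by finding, inside a sample from the alternative, a subsample distributed as under the null. In Section 2 this shows that (1.1) is equivalent, up to an explicit constant, to the existence of tests of level $e^{-a_n}$. In Section 3 a second coupling and a matching prior give the exact answer in the partially linear model. Section 4 discusses the results, and the last proof is in Section 5.

## 2 General theorems

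In this section $\mathcal M_0=\{P\}$, where $P$ has density $p_0$, and $\pi_1$ is any prior on densities. For a finite sample $Y$ we write
$$B(Y)=\int\prod_{y\in Y}\frac{p(y)}{p_0(y)}\,d\pi_1(p),$$
so that $B_{10}=B(y^n)$. We abbreviate "with probability tending to one" to w.h.p.

A *rate of index* $\kappa\in[0,1)$ is a nondecreasing sequence $a_n$, regularly varying with index $\kappa$, such that $a_n/\log n\to\infty$. Let $\Lambda_n$ be nonempty sets of laws $Q\ll P$. We call $a_n$ an *evidence rate* if some prior satisfies (1.1). We call $t_n$ a *testing exponent* if there are tests $\phi_n$ with
$$E_P^n\phi_n\le e^{-t_n},\qquad \sup_{Q\in\Lambda_n}E_Q^n(1-\phi_n)\to0 .$$
Our assumptions involve a constant $c\in(0,1)$ and concern only the alternatives.

**Assumption A1.** For $n$ large, $dQ/dP\ge c$ for all $Q\in\Lambda_n$.

**Assumption A2.** For $n$ large, $dQ/dP\le 1/c$ for all $Q\in\Lambda_n$.

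The alternatives are *local* if both hold for every $c<1$. Set
$$\Psi(\kappa)=(1+\kappa)^{1+\kappa}/\kappa^{\kappa},$$
which increases from $\Psi(0)=1$ to $\Psi(1)=4$.

**Theorem 1.** *Under **A1**, if $a_n$ is an evidence rate of index $\kappa$, then $ka_n$ is a testing exponent for every $0<k<c^\kappa/\Psi(\kappa)$.*

The proof uses two lemmas on marked samples. Each point of a sample $Y$, of fixed or Poisson size, is either marked or not, and $X$ denotes the marked points. Under the reference law $\mathbb P$, the points are i.i.d. from $P$ and are marked independently with probability $\tau$.

**Lemma 1.** *If a marked sample has density $\ell$ with respect to $\mathbb P$, then for every prior and all real $a,b,x$,*
$$\Pr[B(X)\le e^{-a},\ B(Y)\ge e^{-b},\ \ell\le e^x]\le e^{x+b-a}.$$

*Proof.* The probability is at most $e^{x+b}E_{\mathbb P}[B(Y)1_{B(X)\le e^{-a}}]$. Integrating out the unmarked points gives $E_{\mathbb P}[B(Y)\mid X]\le B(X)$. □

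The next lemma is a sequential form of rejection sampling. Its second part compares, on each sample, the cost of the marking with the likelihood ratio.

**Lemma 2.** *Let $0<c'<c<1$. There is $u=u(c,c')>0$ with the following property. Let $Y=(Y_1,\dots,Y_n)$ have density $L=\prod_i r_i(Y_i)$ with respect to $P^n$, where $r_i\ge c$ is the conditional density of $Y_i$ given the past. Let $0<\tau<c'$. Given $Y$, mark the points independently, $Y_i$ with probability $\tau/r_i(Y_i)$. Then*

*(i) $X$ is an i.i.d. sample from $P$ of independent $\mathrm{Binomial}(n,\tau)$ size;*

*(ii) the density $\ell$ of the marked sample satisfies $\Pr[\ell^{1-\tau/c'}>xL]\le x^{-u}$ for all $x>0$.*

*Proof.* Given the earlier points and marks, the probability that $Y_i\in dy$ and is marked equals $\tau P(dy)$. This proves (i).

The density $\ell$ is the product of $(r_i(Y_i)-\tau)/(1-\tau)$ over the unmarked points. Put $u'=u(1-\tau/c')$. The $i$-th factor of $\ell^{u'}L^{-u}$ has conditional expectation $\int G(r_i)\,dP$, where
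$$G(r)=r^{-u}\Big\{\tau+(r-\tau)\Big(\frac{r-\tau}{1-\tau}\Big)^{u'}\Big\}.$$
Since $G(1)=1$ and $\int r_i\,dP=1$, (ii) follows from the Jensen and Markov inequalities if $G$ is concave on $[c,\infty)$.

Let $\zeta=\tau/(r-\tau)$ and $\delta=\tau/(c'-\tau)$, so that $\zeta<\delta$ and $u=u'(1+\delta)$. Differentiating twice,
$$\frac{r^{u+2}G''(r)}{u'(r-\tau)}=(1+u)(1+\delta)\zeta-\Big(\frac{r-\tau}{1-\tau}\Big)^{u'}\big\{\delta+2\delta\zeta-\zeta^2-u'(\delta-\zeta)^2\big\}.$$
The expression in braces is at least $(1-u)\delta(1+\zeta)$, and the factor before it is at least $(c-c')^u$. Also $(1+\delta)\zeta=\delta(1+\zeta)c'/r$. Hence $G''\le0$ as soon as $(1+u)c'/c\le(1-u)(c-c')^u$, which holds for small $u$. □

We shall twice use the minimax theorem of Sion (1958). It allows sup and inf to be exchanged for a separately continuous concave-convex function on a product of convex sets, one of which is compact. Its use in testing goes back to Kraft (1955) and Le Cam.

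*Proof of Theorem 1.* The maximum of $\tau^\kappa(1-\tau/c)$ over $[0,c]$ is $c^\kappa/\Psi(\kappa)$. We can therefore choose $0<\tau<c'<c$ and $\eta>0$ with $k<(1-\eta)\tau^\kappa(1-\tau/c')$. Put $a=(1-\eta)\tau^\kappa a_n$.

Let $M$ be a finite mixture of laws $Q^n$, $Q\in\Lambda_n$, with density $L$. Its conditional densities are mixtures of the $dQ/dP$, so they are at least $c$. Draw $Y$ from $M$ and mark it as in Lemma 2. The following statements hold w.h.p., uniformly in $M$.

By Lemma 2(i), (1.1) and regular variation, $B(X)\le e^{-a}$. By (1.1), $B(Y)\ge1$. Lemma 1 then gives $\ell\ge e^a/n$, and Lemma 2(ii) gives
$$L\ge\ell^{1-\tau/c'}/n\ge e^{ka_n}.$$
The test $1\{L\ge e^{ka_n}\}$ thus has power tending to one against $M$, uniformly in $M$. Its level is at most $e^{-ka_n}$ by Markov's inequality. The tests of this level form a convex weak-$*$ compact subset of $L^\infty(P^n)$, so the minimax theorem provides one test that works for all $M$. □

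We now turn to the converse.

**Theorem 2.** *Under **A1** and **A2**, if $t_n$ is a testing exponent of index $\kappa$, then $kt_n$ is an evidence rate for every $0<k<c^{2\kappa}$.*

*Proof.* Choose $c'<c^2$ and $\eta\in(0,1/4)$ such that $k<(1-4\eta)b^\kappa$, where $b=c'(1-\eta)/(1+\eta)$. Let $\phi_m$ be the tests and $\beta_m\to0$ their maximal type II errors.

*The prior.* Let $\mathcal L_0$ be the convex hull of $\{dQ^m/dP^m:Q\in\Lambda_m\}$. Its closure $\mathcal L$ in $L^2(P^m)$ is weakly compact by **A2**. Put
$$F(L',L)=E_P^m\big[L\min\{1,\tfrac12L'e^{-(1-\eta)t_m}\}\big].$$
Inserting $\phi_m$ in the expectation shows that $F(L,L)\ge1-\beta_m-2e^{-\eta t_m}$ on $\mathcal L$. By the minimax theorem, $\sup_{L'\in\mathcal L_0}\inf_{L\in\mathcal L}F(L',L)\to1$. Hence there are finitely supported priors $\Pi_m$ on $\Lambda_m$ whose mixture likelihood ratio, on $m$ observations, exceeds $e^{(1-\eta)t_m}$ w.h.p. uniformly over $\Lambda_m$.

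Let $w_m=e^{-(1-2\eta)t_m}$. For $m_0$ large, let $\pi_1$ be $\sum_{m\ge m_0}w_m\Pi_m$, with the remaining mass on one element of $\Lambda_{m_0}$. Then $B_{10}\ge e^{\eta t_n}$ w.h.p. uniformly over $\Lambda_n$.

*Reduction under $P$.* Put $n_1=\lfloor bn\rfloor$ and $K=(1-4\eta)t_{n_1}$. It suffices to show that $B_{10}\le3e^{-K}$ w.h.p. Fix a large $m_1$.

The indices $m<m_1$ and the extra atom involve finitely many laws $Q\ne P$. Their contribution is exponentially small in $n$, while $K=o(n)$. The indices $m>n_1$ have total weight at most $e^{-(1-3\eta)t_{n_1}}$, so they contribute at most $e^{-K}$ w.h.p. by Markov's inequality. It remains to bound
$$B'(Y)=\sum_{m=m_1}^{n_1}w_m\sum_Q\Pi_m(Q)\frac{dQ^n}{dP^n}(Y).$$

*Thinning a null sample.* Draw $Y$ from $P^n$, and then draw $(m,Q)$ with probability proportional to its term in $B'(Y)$. With $Z_Q=E_Q^n[1/B']$, the pair $(m,Q)$ has marginal probability $w_m\Pi_m(Q)Z_Q$. Given this pair, $Y$ has density $L=1/(Z_QB')$ with respect to $Q^n$.

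Changing one observation changes $B'$ by a factor at most $c^{-2}$, so the conditional densities of $L$ are at least $c^2$. Apply Lemma 2 with $Q$ in place of $P$, $c^2$ in place of $c$, and $\tau=(1+\eta)m/n$. Write $\vartheta=\tau/c'$, and note that $\vartheta\le\min(1-\eta,m/n_1)$. Consider the events:

- (a) at least $m$ points are marked, and $\phi_m$ rejects on the first $m$ of them;
- (b) $\ell^{1-\vartheta}\le mL$;
- (c) $w_mZ_Q\ge m^{-2}$.

Given $(m,Q)$, (a) fails with probability at most $\beta_m+2/(\eta^2m)$, and (b) with probability at most $m^{-u}$. By the marginal law of $(m,Q)$, (c) fails with probability at most $\sum_{m\ge m_1}m^{-2}$. All three therefore hold with probability at least $1-\varepsilon(m_1)$, where $\varepsilon(m_1)$ does not depend on $n$ and tends to zero as $m_1\to\infty$.

Since $\kappa<1$, regular variation gives $t_m/m\ge(1-\eta)t_{n_1}/n_1$ for $m_1\le m\le n_1$. Hence $e^{\vartheta K}\le1/w_m$. If (b) and (c) hold and $B'\ge e^{-K}$, then $L\le m^2w_me^K$ and
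$$(\ell/L)^{1-\vartheta}\le mL^\vartheta\le m^3w_m^{\vartheta-1},\qquad\text{so that}\qquad \ell/L\le m^{3/\eta}/w_m\le e^{(1-\eta)t_m}.$$

Now $\ell/L$ is the density of the marks, given $(Y,m,Q)$, with respect to independent Bernoulli$(\tau)$ marks. With independent marks the marked points would be i.i.d. from $P$, and (a) would have probability at most $e^{-t_m}$. Changing measure separately for each $m$, we obtain
$$P^n[B'\ge e^{-K}]\le\varepsilon(m_1)+\sum_{m\ge m_1}e^{-\eta t_m}.$$
Letting $n$ and then $m_1$ tend to infinity ends the proof. □

For local alternatives the two theorems combine as follows. Fix a rate $a_n$ of index $\kappa$. Let $k_{\rm Bayes}$ and $k_{\rm test}$ be the suprema of the $k>0$ for which $ka_n$ is an evidence rate and a testing exponent, respectively, with $\sup\emptyset=0$. Then
$$k_{\rm test}\le k_{\rm Bayes}\le\Psi(\kappa)\,k_{\rm test}. \tag{2.1}$$
No dimension, entropy or convexity condition is placed on $\Lambda_n$. When $\kappa=0$, (2.1) is an equality.

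**Remark 1.** The constant $\Psi(\kappa)$ cannot be lowered. Let $\kappa>0$, let $P$ be uniform on $\{-1,1\}$, and let $dQ_r/dP=1+ry$. Take $\Lambda_n=\{Q_{\rho_n}\}$ with $n\rho_n^2/2=(1+\eta)n^\kappa/\Psi(\kappa)$. For $a_n=n^\kappa$, the Neyman–Pearson lemma gives $k_{\rm test}=(1+\eta)/\Psi(\kappa)$.

For large $m$, give mass proportional to $e^{-(1-\kappa)m^\kappa}$ to $Q_{r_m}$, where $r_m^2=2\kappa m^{\kappa-1}$. Since $(1-\kappa)m^\kappa+nr_m^2/2\ge n^\kappa$, we have $\log B_{01}\ge(1-o_P(1))n^\kappa$ under $P$. Under $Q_{\rho_n}$, the term $m\sim\kappa n/(1+\kappa)$ has logarithm asymptotic to $n(r_m\rho_n-r_m^2/2)-(1-\kappa)m^\kappa$, which tends to $+\infty$. Thus $k_{\rm Bayes}\ge1$.

## 3 Application to the partially linear model

We now consider the testing problem of Rousseau and Choi (2012). The observations satisfy
$$y_i=\alpha+\beta^td_i+f(x_i)+\sigma\epsilon_i,\qquad\epsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,1), \tag{3.1}$$
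and $\mathcal M_0$ is the model $f=0$. The pairs $(d_i,x_i)\in[-1,1]^p\times[0,1]^q$ are i.i.d. and independent of the errors. We assume that $x$ is uniform and that $\Sigma=E\,\mathrm{Cov}(d\mid x)$ is positive definite.

Write $z=(1,d^t)^t$, $\gamma=(\alpha,\beta^t)^t$, $\theta=(\gamma,\sigma)$ and $\bar d=E(d\mid x)$. The squared distance to the null is
$$H(f)=\inf_\gamma E\{f(x)-z^t\gamma\}^2 .$$
With $\|\cdot\|$ the $L^2$ norm, $E(z^t\gamma+f)^2=\|\alpha+\beta^t\bar d+f\|^2+\beta^t\Sigma\beta$. When $\int f=0$ this is of order $|\gamma|^2+\|f\|^2$, and so $H(f)\asymp\|f\|^2$. Moreover $\|f\|^2-H(f)$ is a nonnegative quadratic form of rank at most $p+1$.

Let $(\xi_k)_{k\in\mathbb Z^q}$ be the real trigonometric basis, and $f_k$ the coefficients of $f$. For $s>q/2$ and $R>0$, the alternatives are
$$\mathcal C(s,R,\rho)=\Big\{f:\ \sum_k(|k|\vee1)^{2s}f_k^2\le R^2,\ H(f)\ge\rho^2\Big\}.$$
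These functions are uniformly bounded.

CONDITION (P0): $\pi_0$ has a continuous positive density on $\mathbb R^{p+1}\times(0,\infty)$.

Let $\hat p$ be the maximized likelihood in $\mathcal M_0$. The maximizer stays in a compact set w.h.p., and integrating over a cube of side $1/n$ around it gives
$$n^{-C}\hat p\le m_0\le\hat p\quad\text{w.h.p.}, \tag{3.2}$$
uniformly over bounded $f$ and over true values $\theta_0$ in a compact set.

Fix $A>0$ and $\kappa\in(0,1)$. Put $\bar n=n/\sigma_0^2$. The evidence required under the null is $a_n=A\bar n^\kappa$. Let $I_j=\int_{\mathbb R^q}(1-|\omega|^{2s})_+^j\,d\omega$. With $\Omega_q$ the volume of the unit ball,
$$I_1=\frac{2s\,\Omega_q}{2s+q},\qquad I_2=\frac{4s\,I_1}{4s+q}.$$
Define $\rho_{n,1}$, $\rho_{n,2}$ and $T_n$ by
$$\frac{\bar n\rho_{n,1}^2}{2}=\frac{a_n}{\Psi(\kappa)},\qquad \frac{\bar n^2\rho_{n,2}^4I_2}{4I_1^2T_n^q}=\frac{a_n}{\Psi(\kappa/2)},\qquad T_n^{2s}=\frac{(4s+q)R^2}{q\,\rho_{n,2}^2}. \tag{3.3}$$
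With $\kappa_s=q/(2s+q)$, set
$$\rho_n=\begin{cases}\rho_{n,2}\asymp n^{-(2-\kappa)s/(4s+q)},&\kappa<\kappa_s,\\ \rho_{n,1}\asymp n^{-(1-\kappa)/2},&\kappa\ge\kappa_s.\end{cases}$$
If $\kappa<\kappa_s$, then $\rho_{n,1}=o(\rho_{n,2})$ and
$$T_n^q\asymp n^{\kappa'},\qquad \kappa<\kappa'=\frac{(2-\kappa)q}{4s+q}<\frac23. \tag{3.4}$$
The profile $(1-|\omega|^{2s})_+$ is the solution of the extremal problem of Ermakov (1990). What is specific to Bayes factors in (3.3) is the right-hand side of the first two equations.

### 3.1 A lower bound for all priors

**Theorem 3.** *Assume (P0). Let $\pi_1$ be any prior on densities of $(d,x,y)$ such that $\log B_{01}\ge(1-o_P(1))a_n$ under $P^n_{\theta_0}$. Then for all $s>q/2$, $R>0$ and $\eta\in(0,1)$ there is $\delta>0$ such that*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal C(s,R,(1-\eta)\rho_n)}P^n_{\theta_0,f}\big[B_{01}\ge e^{\delta a_n}\big]=1 .$$

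Thus, just inside the radius $\rho_n$, the Bayes factor gives overwhelming support to a false null.

When $\kappa<\kappa_s$, sequential marking does not give the sharp constant, and we need marks that depend on the whole sample. Let $P=P_{\theta_0}$, and let $Y$ have Poisson$(N)$ size under $\mathbb P$. For a function $g$ of $x$ put $h_g=dP_{\theta_0,g}/dP-1$. Then
$$\int h_g\,dP=0,\qquad\langle h_g,h_{g'}\rangle:=\int h_gh_{g'}\,dP=\int(e^{gg'/\sigma_0^2}-1)\,dx .$$

**Lemma 3.** *For each $N$, split $[0,1]^q$ into $J\le N$ equal cubes. Let $f=\sum_jg_j$, where the $g_j$ are independent random functions, $g_j$ is supported in the $j$-th cube, and $|g_j|\le C\rho$. Assume that $\zeta=N\rho^2/J\le N^{-\delta}$ for some $\delta>0$. Fix $\tau\in(0,1)$. With $g_j'$ an independent copy of $g_j$, let*
$$S=\frac12\sum_j\sum_{k\ge1}\frac{N^kE\langle h_{g_j},h_{g_j'}\rangle^k}{k!\,(1-\tau^k)},$$
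*and let $\bar S\ge S$ tend to infinity. Then there is a probability density $\ell$ with respect to $\mathbb P$ under which, up to $o(1)$ in total variation,*

*(i) $X$ is a Poisson$(\tau N)$ sample from $P$;*

*(ii) $Y$ is a Poisson$(N)$ sample from $P_{\theta_0,f}$, with $f$ random as above.*

*Moreover $\log\ell\le(1+o_P(1))\bar S$ under this density.*

*Proof.* Expectations are under $\mathbb P$, and $E_g$ averages over the $g_j$. Let $\mathcal E_Y(h)$ be the product of $1+h$ over the points of $Y$. If $\int h\,dP=0$, then
$$E[\mathcal E_Y(h)\mid X]=\mathcal E_X(h),\qquad E[\mathcal E_X(h)\mid Y]=\mathcal E_Y(\tau h). \tag{3.5}$$

We first show that for $h=h_{g_j}$, $0<t\le1$ and every integer $r\ge1$,
$$E\{\mathcal E_Y(th)-1\}^{2r}\le C_r\,t^{2r}\zeta^r. \tag{3.6}$$
Put $b_k=Nt^k\int h^kdP$. For $k\ge2$ we have $|b_k|\le C_kt^kN\rho^k/J\le C_k(t\sqrt\zeta)^k$, because $\rho^2\le\zeta$. The Poisson exponential formula gives $E\,\mathcal E_Y(th)^i=\prod_U e^{b_{|U|}}$, where $U$ runs over the subsets of $\{1,\dots,i\}$ with at least two elements. By inclusion–exclusion, the left side of (3.6) is the sum of $\prod_{U\in\mathcal U}(e^{b_{|U|}}-1)$ over the families $\mathcal U$ of such subsets that cover $\{1,\dots,2r\}$. Each cover has $\sum_{U\in\mathcal U}|U|\ge2r$, which proves (3.6).

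Let $F_{ji}(Y)=E_g\mathcal E_Y(\tau^ih_{g_j})$, and define
$$\ell_j=1+\sum_{i\ge0}\{F_{ji}(Y)-F_{ji}(X)\}.$$
By (3.5) and (3.6), the series converges in $L^{2r}$ and $E(\ell_j-1)^{2r}\le C\zeta^r$. By (3.5) and telescoping,
$$E[\ell_j\mid X]=1,\qquad E[\ell_j\mid Y]=F_{j0}(Y).$$
The cubes are independent under $\mathbb P$. Hence the signed density $\prod_j\ell_j$ has exactly the marginals in (i) and (ii).

Choose $r$ with $J\zeta^r\to0$. Since $(\ell_j)_-\le(\ell_j-1)^{2r}$, we have $\prod_jE|\ell_j|\to1$. Therefore $\ell=\prod_j|\ell_j|/E|\ell_j|$ is within $o(1)$ of $\prod_j\ell_j$ in $L^1$, and (i) and (ii) follow.

The covariance of the terms $i$ and $i'$ in $\ell_j$ is
$$\sum_{k\ge1}\tau^{k(i+i')}(1-\tau^k)N^kE\langle h_{g_j},h_{g_j'}\rangle^k/k!,$$
so $\sum_j\mathrm{Var}\,\ell_j=2S$. For fixed $t\in(0,1)$ and all real $x$,
$$|1+x|^{1+t}\le1+(1+t)x+t(1+t)^2x^2/2+C_tx^{2r}.$$
This follows from Taylor's formula near zero, and from the choice of $C_t$ elsewhere. Hence $E\ell^{1+t}\le\exp\{t(1+t)^2\bar S+o(1)\}$. By Markov's inequality, $\log\ell\le(1+t)^3\bar S$ w.h.p. under the density $\ell$. □

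*Proof of Theorem 3.* Put $\rho=(1-\eta/2)\rho_N$ and $\bar N=N/\sigma_0^2$. We construct $f$ and $\tau$ as in Lemma 3 such that, for $N$ large,
$$S\le(1-\eta/2)\tau^\kappa a_N,\qquad\Pr\big[f\in\mathcal C(s,R,(1-3\eta/4)\rho_N)\big]\ge\delta_0>0. \tag{3.7}$$

*Case $\kappa\ge\kappa_s$.* Let $f$ be $\rho$ times a fixed trigonometric polynomial of norm one, orthogonal to $1$ and to the components of $\bar d$. Then $H(f)=\rho^2$. Take $J=\lfloor N^{1/q}\rfloor^q$ and let $g_j$ be the restrictions of $f$ to the cubes. The term $k=1$ dominates, and $S\sim\bar N\rho^2/\{2(1-\tau)\}$. For $\tau=\kappa/(1+\kappa)$ we have $\tau^\kappa(1-\tau)=1/\Psi(\kappa)$, so (3.7) follows from (3.3).

*Case $\kappa<\kappa_s$.* Let $\chi$ be smooth and compactly supported in $(0,1)^q$, with $\int\chi^2=1$ and $\int\chi^4\le1+\eta$. Write $T=T_N$, $b=\lfloor T/K\rfloor$ for a large constant $K$, and $J=b^q$. For $j\in\{0,\dots,b-1\}^q$ set
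$$g_j(x)=\sqrt2\,\rho\,\chi(bx-j)\cos(2\pi T\omega_j^tx+U_j).$$
Here $\omega_j$ has density $(1-|\omega|^{2s})_+/I_1$, $U_j$ is uniform on $[0,2\pi]$, and all are independent. By (3.3), $J\zeta^2\asymp N^\kappa$, so (3.4) shows that Lemma 3 applies.

By independence of the cubes, $\|f\|^2=(1+o_P(1))\rho^2$ and $E\{\|f\|^2-H(f)\}=O(\rho^2/J)$. The $k$-th complex Fourier coefficient of $f$ has mean square $\rho^2b^{-q}E|\hat\chi((k-T\omega)/b)|^2$. Passing to the limit in a Riemann sum,
$$E\sum_k(|k|\vee1)^{2s}f_k^2=\rho^2T^{2s}\Big\{E\int|\omega+y/K|^{2s}|\hat\chi(y)|^2dy+o(1)\Big\}.$$
Since $E|\omega|^{2s}=q/(4s+q)$, this is at most $(1-\eta/2)R^2$ for $K$ and $N$ large. Markov's inequality gives the second part of (3.7).

We have $\langle h_{g_j},h_{g'_j}\rangle=\sigma_0^{-2}\int g_jg_j'+O(\rho^4/J)$ and $Eg_j=0$. The terms $k=1$ and $k\ge3$ therefore contribute $O(N\rho^4)$ and $O(J\zeta^3)$ to $S$, and both are $o(N^\kappa)$.

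The covariance kernel of $g_j$ is $\rho^2\chi(bx-j)\chi(bx'-j)E\cos\{2\pi T\omega^t(x-x')\}$, and $E(\int g_jg_j')^2$ is its squared $L^2$ norm. The inequality $2\chi(y)^2\chi(y')^2\le\chi(y)^4+\chi(y')^4$ and Plancherel's formula give
$$\sum_jE\Big(\int g_jg_j'\Big)^2\le(1+\eta)\frac{\rho^4I_2}{I_1^2T^q},$$
and hence
$$S\le\frac{(1+\eta)(1-\eta/2)^4+o(1)}{(1-\tau^2)\Psi(\kappa/2)}\,a_N .$$
For $\tau^2=\kappa/(2+\kappa)$ we have $\tau^\kappa(1-\tau^2)=1/\Psi(\kappa/2)$, and (3.7) follows.

*Conclusion.* Let $B=m_1/p^n_{\theta_0}$, as in Section 2. Under $P$, Markov's inequality gives $B\le nB_{10}$ w.h.p. Under the density of Lemma 3 we thus have, w.h.p.,
$$\log B(X)\le-(1-\eta/8)\tau^\kappa a_N,\qquad\log\ell\le(1-3\eta/8)\tau^\kappa a_N .$$
By Lemma 1, $\log B(Y)\le-\eta\tau^\kappa a_N/8$ w.h.p.

By Lemma 3(ii), this also holds for a Poisson sample from $P_{\theta_0,f}$ with $f$ random. It remains true given the event in (3.7), and given that the sample size is within $N^{2/3}$ of $N$. It therefore holds w.h.p. for some deterministic $n\sim N$ and some $f\in\mathcal C(s,R,(1-\eta)\rho_n)$. Finally, $B_{10}\le n^CB$ w.h.p. by (3.2). □

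### 3.2 A prior attaining the bound

Let $\mathcal T_T$ be the span of $\{\xi_k:0<|k|\le T\}$. For each integer $m$ above a large constant $m_0$, we use two kinds of components.

- *Spheres.* $G_m$ is the uniform law on the sphere of radius $r_m$ in the Euclidean space $(\mathcal T_{T'_m},H^{1/2})$, where $r_m^2=2\kappa Am^{\kappa-1}$ and $(T_m')^q=m^\kappa/\log m$.

- *Restricted Gaussian series.* $\mathcal V_m$ is the finite, possibly empty, set of sequences
$$v_k=v_*\{1-(|k|/T)^{2s'}\}_+,\quad k\ne0,\qquad\text{with}\qquad\|v\|_2^2=2\kappa Am^{\kappa-2}.$$
Here $T$ is an integer with $m^\kappa\log m\le T^q\le m^{3/4}$, and $s'\in[q/2,m]$ is a multiple of $1/m$. Under $N_v$, the coefficients $f_k$, $k\neq0$, are independent $\mathcal N(0,v_k)$ and $\int f=0$. The measure $G_v$ is the restriction of $N_v$ to $\{\|v\|_1/2\le\|f\|^2\le1\}$.

CONDITION (P1): under $\pi_1$, the parameters $\theta$ and $f$ are independent, $\theta$ has a continuous positive density, and $f$ has law
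$$\pi_f\propto\sum_{m\ge m_0}\Big\{e^{-(1-\kappa)Am^\kappa}G_m+e^{-(1-\kappa/2)Am^\kappa}\sum_{v\in\mathcal V_m}G_v\Big\}.$$

This prior depends on $A$, $\kappa$ and the design law, but not on $n$, $s$, $R$ or $\theta_0$. Its weights come from the tangent lines to $An^\kappa$, viewed as a function of $n$ for the spheres and of $n^2$ for the Gaussian series.

**Theorem 4.** *Assume (P0) and (P1). For every $\eta\in(0,1)$ there is $\delta>0$ such that, uniformly over $\theta_0$ in compact sets,*
$$P^n_{\theta_0}\big[B_{01}\ge e^{(1-\eta)a_n}\big]\to1,$$
*and, for all $R>0$ and $s>q/2$ with $\kappa_s\ne\kappa$,*
$$\inf_{f\in\mathcal C(s,R,(1+\eta)\rho_n)}P^n_{\theta_0,f}\big[B_{01}\le e^{-\delta a_n}\big]\to1 .$$

We prove this in Section 5. Theorems 3 and 4 together show that $\rho_n$ is the exact separation radius, and that adaptation to $(s,R)$ does not change even its constant.

**Remark 2.** By Theorem 3, any prior with $\log B_{01}\gtrsim n^\kappa$ under the null, for some $\kappa>0$, misses the minimax testing rate $n^{-2s/(4s+q)}$ by a power of $n$. If $\kappa\ge\kappa_s$, it cannot improve on the order of the estimation rate $n^{-s/(2s+q)}$. This applies whether the prior is built from Gaussian processes, splines, mixtures or non-local densities.

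## 4 Discussion

The speed of a Bayes factor under the null has the same cost in power as the level of a frequentist test. By (2.1), evidence $e^{a_n}$ for a true null corresponds to a level $e^{-ka_n}$ with $k$ between $1/4$ and $1$. Non-local priors move along this trade-off, and no prior escapes it.

In regression the exact constant depends on how information accumulates. It is $\Psi(\kappa)$ when the hardest alternatives carry information linear in $n$, and $\Psi(\kappa/2)$ when that information is quadratic in $n$. Lemma 1 plays the role that the Harnack inequality of Li and Yau (1986) plays for a normal mean, where the Bayes factor solves a backward heat equation.

Some questions remain open. At $\kappa=\kappa_s$, Theorem 3 holds but we have not found the optimal constant. Theorem 2 is proved only for a simple null and bounded likelihood ratios. Finally, our couplings use the symmetry of the Bayes factor in the observations, so fixed designs and dependent data would need another argument.

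## 5 Appendix: Proof of Theorem 4

To obtain uniformity we let $\theta_0$, and later the true function, vary with $n$. The letters $c$ and $C$ denote generic positive constants.

**Preliminaries.** Let $P_Z$ be the projection of $\mathbb R^n$ onto the columns of the matrix with rows $z_i^t$. For a function $g$, let $g^n$ be its vector of values at the design points and $\tilde g=(I-P_Z)g^n$. Put $e=(I-P_Z)y$ and $\hat\sigma^2=|e|^2/n$. Then
$$\sup_\gamma p^n_{\gamma,\sigma,f}=\hat p\,\exp\{W_\sigma(f)-\Delta(\sigma)\}, \tag{5.1}$$
where
$$W_\sigma(f)=\frac{e^t\tilde f-|\tilde f|^2/2}{\sigma^2},\qquad\Delta(\sigma)=\frac n2\Big(\frac{\hat\sigma^2}{\sigma^2}-1-\log\frac{\hat\sigma^2}{\sigma^2}\Big).$$

Fix $\bar\kappa\in(\kappa\vee\frac34,1)$, and let $\mathcal T=\mathcal T_T$ with $T^q=n^{\bar\kappa}$. Every $g\in\mathrm{span}(z)+\mathcal T$ satisfies $\sup g^2\le Cn^{\bar\kappa}Eg^2$. We use the matrix Chernoff bound (Tropp, 2012): for $n$ i.i.d. isotropic vectors in $\mathbb R^D$ of squared norm at most $K$, the empirical second moment matrix is within $\varepsilon<1$ of the identity in operator norm, except with probability $2D\exp\{-n\varepsilon^2/(3K)\}$. It gives, w.h.p. and uniformly over these spaces,
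$$|g^n|^2=(1+o(1))nEg^2,\qquad|\tilde f|^2=(1+o(1))nH(f)\quad(f\in\mathcal T). \tag{5.2}$$

For $v\in\mathcal V_m$ let $D=\dim\mathcal T_T$. Since $v_k\ge v_*/2$ for $|k|\le T/2$,
$$\|v\|_1\asymp v_*D,\qquad\|v\|_2^2\asymp v_*^2D,\qquad(mv_*)^2\le C/\log m. \tag{5.3}$$
Let $\mathcal K$ be the covariance matrix of $\tilde f/\sigma$ under $N_v$, let $\lambda=(\lambda_i)$ be its eigenvalues, and let $\mathcal S=\mathcal K(I+\mathcal K)^{-1}$. Gaussian integration gives
$$\log\int\exp(W_\sigma)\,dN_v=\frac{e^t\mathcal Se}{2\sigma^2}-\frac12\log\det(I+\mathcal K). \tag{5.4}$$
Suppose that $\sigma\sim\sigma_0$, $D\to\infty$ and $\mathcal T_T\subset\mathcal T$. Then (5.2) and eigenvalue interlacing for the bounded-rank form $\|f\|^2-H(f)$ give
$$\max_i\lambda_i\le Cnv_*,\qquad|\lambda|^2=(1+o(1))\bar n^2\|v\|_2^2. \tag{5.5}$$

For $b_i\ge0$, $|\sum b_i(\epsilon_i^2-1)|\le2|b|(\sqrt x+x)$ with probability at least $1-2\exp(-x)$ (Laurent and Massart, 2000). With $\psi(x)=\log(1+x)-x/(1+x)$, it follows that w.h.p.
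$$\frac{\sigma_0^2\epsilon^t\mathcal S\epsilon}{2\sigma^2}-\frac12\log\det(I+\mathcal K)=-\frac12\sum_i\psi(\lambda_i)+O\Big(1+|\lambda|\log n+\Big|\frac{\sigma_0^2}{\sigma^2}-1\Big|\sqrt D\,|\lambda|\Big). \tag{5.6}$$
This holds simultaneously for polynomially many $v$ and all $\sigma\in[\sigma_0/2,2\sigma_0]$. Indeed the derivatives in $\sigma$ are $O(n)$, so a union bound over a grid of mesh $1/n$ suffices.

**Under $\mathcal M_0$.** By (3.2), it is enough to show that $m_1\le\hat p\exp\{-(1-o(1))a_n\}$ w.h.p. For $C_1$ large, the components with $m>C_1n$ have prior mass at most $\exp(-2a_n)$. By Markov's inequality they contribute at most $p^n_{\theta_0}\exp(-a_n)$ w.h.p.

The other components are polynomially many and are supported in $\mathcal T$. By (5.1), it suffices to prove, for each such component $G$ with weight $w$ and for all $\sigma$, that
$$\log w+\log\int\exp(W_\sigma)\,dG-\Delta(\sigma)\le-(1-o(1))a_n. \tag{5.7}$$
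Let $e_G$ be the projection of $e$ on $\{\tilde f:f\in\mathcal T_T\}$, where $\mathcal T_T$ is the space, of dimension $D$, on which $G$ is defined. W.h.p., $|e_G|^2\le C(D+\log n)$ for all components.

Write $x=\hat\sigma^2/\sigma^2$. If $|x-1|>1/\log n$, then $\Delta(\sigma)\ge cn(1+x)/\log^2n$, while $W_\sigma\le|e_G|^2/(2\sigma^2)\le Cn^{\bar\kappa}x$. So (5.7) holds. We may therefore assume that $|x-1|\le1/\log n$, which implies $\sigma\sim\sigma_0$ and $\Delta(\sigma)\ge n(x-1)^2/5$.

*Spheres.* Here $|\tilde f|^2\sim nr_m^2\ge cn^\kappa$ and $|e_G|^2=o(n^\kappa)$. Hence $W_\sigma\sim-\kappa A\bar nm^{\kappa-1}$, and (5.7) follows from
$$(1-\kappa)m^\kappa+\kappa\bar nm^{\kappa-1}\ge\bar n^\kappa .$$

*Gaussian components with $nv_*>C_2$.* On the support of $G_v$ we have $|\tilde f|^2\ge cnv_*D$. By (5.3), $nv_*D\ge cnm^{\kappa-1}\sqrt{\log m}$. This is of larger order than $n^\kappa$, uniformly in $m\le C_1n$. For $C_2$ large we thus have $|e_G|\le|\tilde f|/4$, and $W_\sigma\le-|\tilde f|^2/(4\sigma^2)\le-a_n$.

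*Gaussian components with $nv_*\le C_2$.* Since $v_*^2\ge cm^{\kappa-11/4}$, this condition forces $m\to\infty$, hence $D\to\infty$. By (5.5), $|\lambda|^2\sim2\kappa A\bar n^2m^{\kappa-2}\ge cn^\kappa$. Bound $G_v$ by $N_v$, and use (5.4) and (5.6) with $e^t\mathcal Se=\sigma_0^2\epsilon^t\mathcal S\epsilon$. We have $|\sigma_0^2/\sigma^2-1|\le C(|x-1|+n^{-1/2}\log n)$ w.h.p., and
$$C|x-1|\sqrt D\,|\lambda|-\Delta(\sigma)\le CD|\lambda|^2/n=o(|\lambda|^2).$$
The left side of (5.7) is therefore at most $\log w-\frac12\sum_i\psi(\lambda_i)+o(|\lambda|^2)$.

The $\lambda_i$ are bounded, so this is at most $-cn^2m^{\kappa-2}$. That proves (5.7) for $m\le n/C_3$, with $C_3$ large. For $m>n/C_3$, (5.3) gives $\max_i\lambda_i\to0$, so $\frac12\sum_i\psi(\lambda_i)\sim|\lambda|^2/4$. Then (5.7) follows from
$$(1-\kappa/2)m^\kappa+(\kappa/2)\bar n^2m^{\kappa-2}\ge\bar n^\kappa .$$

**Under the alternative.** Let the true function be $f^0\in\mathcal C(s,R,(1+\eta)\rho_n)$, and put $h^2=H(f^0)$. Let $g=f^0-\alpha^*-\beta^{*t}d$ be its residual after projection on $\mathrm{span}(z)$. Then $g$ is bounded, $Eg^2=h^2$, $Egz=0$, and $e=\tilde g+\sigma_0(I-P_Z)\epsilon$. Also $|P_Zg^n|=O_P(h)$ and $|P_Z\epsilon|=O_P(1)$.

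Put $\sigma_1^2=\sigma_0^2+h^2$, so that $\Delta(\sigma_1)=O_P(1)$. For $f\in\mathcal T$ with $\|f\|\le1$, the maximizing $\gamma$ in (5.1) is bounded w.h.p. Integrate $\theta$ over a cube of side $1/n$ around this $\gamma$ and $\sigma_1$. For any component $G$ with index $m\asymp n$ and weight $w$, we get w.h.p.
$$\log B_{10}\ge\log w+\log\int\exp(W_{\sigma_1})\,dG-C\log n. \tag{5.8}$$

*Using a sphere.* Take $m=\lfloor\kappa\bar n/(1+\kappa)\rfloor$, $r=r_m$ and $T'=T'_m$. From (3.3),
$$r\sim(1+\kappa)\rho_{n,1},\qquad(1-\kappa)Am^\kappa\sim\bar n(r\rho_{n,1}-r^2/2).$$
Let $h_1$ be the maximum of $Egf$ over $f\in\mathcal T_{T'}$ with $H(f)=1$, attained at $f^1$. Then
$$h_1^2\ge h^2-R^2(T')^{-2s},\qquad e^t\tilde f^1=nh_1+O_P(\sqrt n).$$

Consider the cap $\{H(f-rf^1)\le r^2/\log^2n\}$. A covering argument shows that its $G_m$-mass is at least $(3\log n)^{-\dim\mathcal T_{T'}}=\exp\{-o(a_n)\}$. Its barycenter is $(1-o(1))rf^1$. Jensen's inequality on the cap and (5.8) give
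$$\log B_{10}\ge\frac n{\sigma_1^2}\Big\{(1-o(1))rh_1-\frac{r^2}2\Big\}-\bar n\Big(r\rho_{n,1}-\frac{r^2}2\Big)-o_P(a_n). \tag{5.9}$$
If $h_1/\rho_{n,1}\to\infty$, this proves the result. Passing to a subsequence, we may therefore assume that $h_1=O(\rho_{n,1})$. Then $h\to0$ and $\sigma_1\sim\sigma_0$.

If $\kappa>\kappa_s$, then $(T')^{-s}=o(\rho_{n,1})$, so $h_1\ge(1+\eta/2)\rho_{n,1}$ for $n$ large. The right side of (5.9) is then at least $\eta a_n/4$ w.h.p.

*Using a Gaussian component.* There remains the case $\kappa<\kappa_s$, in which $h_1=o(h)$. The function $\bar g=E(g\mid x)$ has mean zero and norm at most $h$, and its projection on $\mathcal T_{T'}$ has norm at most $h_1$. The equation $Egd=0$ reads $\Sigma\beta^*=E\bar g\bar d$. Since $\bar d$ is fixed and $T'\to\infty$, it follows that $\beta^*=o(h)$. With $g_k=Eg\xi_k$, we conclude that
$$\sum_{k\ne0}(g_k-f^0_k)^2=o(h^2). \tag{5.10}$$

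Now take $m=\lfloor\bar n\{\kappa/(2+\kappa)\}^{1/2}\rfloor$, $T=\lceil T_n\rceil$ and $s'=\lceil sm\rceil/m$. By (3.4), these define an element $v$ of $\mathcal V_m$. By (5.3), $nv_*\to0$.

We may replace $G_v$ by $N_v$ in (5.8). To see this, consider the probability law proportional to $\exp(W_{\sigma_1})\,dN_v$. It is Gaussian, with covariance between $(1-o(1))\,\mathrm{diag}(v)$ and $\mathrm{diag}(v)$, and with mean of norm $O_P(nv_*)$. Since $\|v\|_1\to0$, it gives vanishing mass to $\{\|f\|>1\}$. By the inequality of Anderson (1955), shifting a centered Gaussian law or increasing its covariance cannot increase the mass of a centered ball. Chebyshev's inequality and (5.3) then show that the mass of $\{\|f\|^2<\|v\|_1/2\}$ vanishes too.

We expand $e^t\mathcal Se$ in (5.4) into a signal term, a cross term and a noise term. A variance bound and (5.2) give
$$\sum_{0<|k|\le T}(\tilde g^t\xi_k^n-ng_k)^2=O_P(nDh^2)=o_P(n^2h^2).$$
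Since $\max_i\lambda_i\to0$, this and (5.10) yield
$$\frac{\tilde g^t\mathcal S\tilde g}{\sigma_1^2}=\bar n^2\Big\{\sum_{k\ne0}v_k(f^0_k)^2+o_P(v_*h^2)\Big\}\ge\bar n^2v_*\big\{(1-o_P(1))h^2-R^2T^{-2s}\big\}.$$
The last step uses $v_k\ge v_*\{1-(|k|/T)^{2s}\}$ and $\sum_{k\ne0}(f_k^0)^2\ge h^2$.

The cross term is $O_P\{(\tilde g^t\mathcal S\tilde g)^{1/2}\}$, which is $o_P(n^2v_*h^2)$ because $n^2v_*h^2\ge cn^\kappa$. By (5.5) and (5.6), the noise term and the determinant together equal
$$-\bar n^2\|v\|_2^2/4+o_P(a_n)+O_P(h^2nv_*D),$$
and the last error is also $o_P(n^2v_*h^2)$. Therefore
$$\log B_{10}\ge\frac{\bar n^2v_*}2\big\{(1-o_P(1))h^2-R^2T^{-2s}\big\}-\frac{\bar n^2\|v\|_2^2}4-\Big(1-\frac\kappa2\Big)Am^\kappa-o_P(a_n). \tag{5.11}$$

It remains to evaluate the constants. Put $\mu^2=4a_n/\{\bar n^2\Psi(\kappa/2)\}$. We have $\|v\|_2^2\sim v_*^2T^qI_2$ and $\rho_n^2-R^2T_n^{-2s}=\rho_n^2I_2/I_1$. Hence (3.3) and the choice of $m$ give
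$$v_*(\rho_n^2-R^2T^{-2s})\sim\mu\|v\|_2,\qquad\|v\|_2\sim\Big(1+\frac\kappa2\Big)\mu,\qquad\frac{\bar n^2\|v\|_2^2}4\sim\Big(1+\frac\kappa2\Big)Am^\kappa .$$
The right side of (5.11) is thus $o_P(a_n)$ at $h=\rho_n$. For $h\ge(1+\eta)\rho_n$ it is at least $\eta\bar n^2v_*\rho_n^2-o_P(a_n)$. Since $v_*\rho_n^2\ge\mu^2$ for $n$ large, this exceeds $\eta a_n/4$ w.h.p. The theorem follows with $\delta=\eta/4$. □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176.

Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint.

Dass, S. C. and Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference*, 119:143–152.

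Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35:667–679.

Ghosal, S., Lember, J., and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89.

Hairault, A., Robert, C. P., and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Johnson, V. E. (2013). Uniformly most powerful Bayesian tests. *Ann. Statist.*, 41:1716–1741.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. Ser. B*, 72:143–170.

Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.*, 49:182–202.

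Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 2:125–141.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156:153–201.

McVinish, R., Rousseau, J., and Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Stat.*, 36:337–354.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46:1441–1454.

Rousseau, J. and Choi, T. (2012). Bayes factor consistency in regression problems. Preprint, hal-00767469.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8:171–176.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434.
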